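# A Direct Proof of Conformal Coverage for Full Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the coverage theorem of Fermanian, Humbert and Blanchard for conformal prediction of ranks. In their problem, $n+m$ items are ranked by an arbitrary algorithm, and only the relative order of the first $n$ is observed. The original proof compares the procedure with an oracle and then calls on the split conformal theorem. We sort the items once by true score and let the true ranks break ties. The theorem then follows from one chain of inequalities, with no oracle threshold, auxiliary randomness or imported result. The same list gives their bound on the false coverage proportion, with a smaller deviation term. An elementary martingale estimate replaces the Dvoretzky–Kiefer–Wolfowitz-type inequality behind that bound and behind their explicit rank envelope.

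## 1 Introduction

A predicted rank is more useful when it comes with a range of plausible values. Suppose that $m$ new items join $n$ items whose order among themselves is known, as when new players enter a league. For each new item we want a set $\widehat{\mathcal C}_i$ containing its rank $R_{n+i}$ among all $n+m$ items, in the sense that

$$\mathbb P\big(R_{n+i}\in\widehat{\mathcal C}_i\big)\ge 1-\alpha. \tag{1}$$

Conformal prediction (CP) would calibrate such sets on the errors made on the first $n$ items. These errors are unobserved, because the overall ranks of the old items depend on the new ones.

Fermanian, Humbert and Blanchard (2025), hereafter FHB, enclose the calibration ranks in intervals that are simultaneously correct with probability at least $1-\delta$. They then calibrate on the worst score in each interval. Their main theorem (Theorem 3.5 there) says that (1) holds once the nominal coverage is raised by $\delta$. Two companion propositions bound the proportion of missed items and supply explicit intervals.

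**Contributions.** We prove the main theorem for every score function and every valid envelope, with tied scores allowed. The proof is the two paragraphs of Appendix A.1 and uses no lemma. Its probabilistic principle is classical: an exchangeable item has a uniform place in a sorted list. The simplification is to apply this principle directly to the computable sets, with a tie-breaking rule that the ranking problem already provides. The original proof is itself short, so the saving on the theorem amounts to three steps, identified in Section 3.3. The saving is larger for the two propositions, which no longer need an empirical process inequality.

## 2 Background

### 2.1 Proofs of split conformal coverage

Let $V_1,\dots,V_{n+1}$ be exchangeable, and let $V_{(k)}$ be the $k$-th smallest of $V_1,\dots,V_n,+\infty$. The split CP theorem (Papadopoulos et al., 2002; Vovk et al., 2005) states that

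$$\mathbb P\big(V_{n+1}\le V_{(k)}\big)\ge \frac{k}{n+1}. \tag{2}$$

Without ties, this holds because the rank of $V_{n+1}$ is uniform. Ties are usually handled in one of two ways. One can introduce a second quantile, computed from all $n+1$ scores, and compare it with the first (Tibshirani et al., 2019, Lemma 1). One can also attach independent uniform variables to the scores and sort the pairs lexicographically; Dubey et al. (2026, Lemma L.1) give a concise version of this standard device. Our list adapts the second approach. We do not use (2).

Calibration on the largest score over a set of candidate labels was studied by Javanmardi et al. (2023). Zargarbashi et al. (2024) combine high-probability bounds on calibration scores with a union bound.

### 2.2 Coverage of several test points

The false coverage proportion (FCP) is the fraction of test items missed by their prediction sets. Marques F. (2023) related its law under split CP to a two-colour Pólya urn. Gazin et al. (2024) described the joint law of all conformal $p$-values by an urn. They also proved a uniform deviation bound, by applying the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality of Massart (1990) twice and integrating. Both propositions of FHB rest on that bound.

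We use the same urn, but only through its classical martingale and the exponential moment method of Hoeffding (1963) and Azuma (1967).

### 2.3 Related work on conformal ranking

Liao et al. (2026) restate the theorem of FHB and propose another procedure, based on the negative hypergeometric law of the calibration ranks. Lee and Ren (2026) study a different target, the order of the test outcomes among themselves. The simplest earlier proof of the theorem that we know is that of FHB, completed by a short proof of (2).

## 3 Coverage of the rank prediction sets

**Notation:** We write $[a]=\{1,\dots,a\}$. For $n,m\ge1$, set $N=n+m$ and $\tau=nm/N$, so that $\tau\ge1/2$.

### 3.1 Setting

Item $j\in[N]$ has features $X_j$ and a hidden value $Y_j\in\mathbb R$. Items $1,\dots,n$ are the calibration items, and the others are the test items. The overall rank and the calibration rank of item $j$ are

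$$R_j=\#\{\ell\in[N]:Y_\ell\le Y_j\},\qquad R^c_j=\#\{\ell\in[n]:Y_\ell\le Y_j\}.$$

FHB write $R_j^{c+t}$ for $R_j$. We observe all the features and $R^c_1,\dots,R^c_n$. The following two assumptions are those of FHB.

**Assumption 3.1.** The values $Y_1,\dots,Y_N$ are exchangeable and almost surely distinct.

**Assumption 3.2.** The pairs $(X_1,R_1),\dots,(X_N,R_N)$ are exchangeable.

Let $B$ be the multiset of all $N$ features. A *score* is any measurable real function $s(x,r,B)$. An example is the residual $|r-\mathcal A(x,B)|$ of a ranking algorithm $\mathcal A$.

An *envelope of level $\delta$* is a family of real random variables $(R_j^-,R_j^+)_{j\in[n]}$ such that

$$\mathbb P(E)\ge1-\delta,\qquad\text{where } E=\big\{R_j^-\le R_j\le R_j^+\text{ for all }j\in[n]\big\}.$$

It may depend on the data in any way. The proxy scores and the prediction sets are

$$S_j=\max_{r\in[N],\ R_j^-\le r\le R_j^+}s(X_j,r,B),\qquad \widehat{\mathcal C}_k(x)=\big\{r\in[N]:s(x,r,B)\le S_{(k)}\big\}.$$

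Here $\max\varnothing=-\infty$, and $S_{(k)}$ is the $k$-th smallest of $S_1,\dots,S_n,+\infty$. Maximizing over real $r$, when $s$ is defined there, only enlarges the sets, so the results cover that reading too. We call item $n+i$ *missed* if $R_{n+i}\notin\widehat{\mathcal C}_k(X_{n+i})$.

### 3.2 Main results

**Theorem 3.3** (FHB). *Under Assumptions 3.1 and 3.2, for any score, any envelope of level $\delta$, any $k\in[n+1]$ and any $i\in[m]$,*

$$\mathbb P\big(R_{n+i}\in\widehat{\mathcal C}_k(X_{n+i})\big)\ge\frac{k}{n+1}-\delta.$$

*In particular, if $0\le\delta<\alpha<1$ and $k=\lceil(1-\alpha+\delta)(n+1)\rceil$, the coverage is at least $1-\alpha$.*

The proof is in Appendix A.1. Sorting the items by true score, and then by true rank, produces a uniformly random list. On $E$, a missed item stands behind at least $k$ calibration items in this list. A given test item does so with probability $1-k/(n+1)$.

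**Remark 3.4.** The printed statement in FHB names only Assumption 3.1. Assumption 3.2 is part of their setting and is used in their proof. The theorem is false without it (Example B.1).

The observation about missed items holds for all test items at once, so it also controls the FCP.

**Proposition 3.5.** *Under the hypotheses of Theorem 3.3, let $\alpha,\beta\in(0,1)$ and $k=\lceil(1-\alpha)(n+1)\rceil$. With probability at least $1-\beta-\delta$,*

$$\frac1m\sum_{i=1}^m\mathbf 1\big\{R_{n+i}\notin\widehat{\mathcal C}_k(X_{n+i})\big\}\le\alpha+\sqrt{\frac{\log(1/\beta)}{2\tau}}.$$

FHB (Section 3.2) state this with the larger deviation term $\sqrt{\log(C\sqrt\tau/\beta)/\tau}$, where $C=4\sqrt{2\pi}$. The proof is in Appendix A.3.

### 3.3 Comparison with the earlier argument

The earlier proof and ours both use the symmetry of the true scores, their domination by the proxy scores on $E$, and a union bound. When (2) is proved by random tie-breaking, the earlier proof has three further steps:

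1. It introduces the oracle threshold, which is the $k$-th smallest true calibration score, and bounds it by $S_{(k)}$ using monotonicity of order statistics.
2. It enlarges the probability space with independent tie-breakers, which make the scores distinct while preserving exchangeability.
3. It converts the place of the test item in the randomized order back into an inequality for the oracle threshold.

Here the chain (3) below replaces steps 1 and 3. Step 2 disappears because the true ranks are already distinct and jointly exchangeable with the scores. It does not matter that they are unobserved, since the list appears only in the proof. Ties cannot simply be assumed away, because residuals between ranks are integers.

Little more can be removed. Theorem 3.3 contains (2), ties included, as a special case (Example B.2), so every self-contained proof of it also proves (2). Ours adds to the usual argument for *distinct* scores only the tie rule, the domination on $E$ and the term $\delta$.

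For the FCP, FHB add a random perturbation scaled to the smallest nonzero gap between scores. They then pass to conformal $p$-values and apply the inequality of Gazin et al. (2024). We reuse the same list and count the test items near its front.

## 4 An envelope for the calibration ranks

To use Theorem 3.3 one needs an envelope. We recover the explicit one of FHB, with the same constant.

**Proposition 4.1** (FHB, Proposition 4.1). *Under Assumption 3.1, let $\delta\in(0,1)$, $C=4\sqrt{2\pi}$ and $\lambda=\sqrt{\log(C\sqrt\tau/\delta)/\tau}$. Then*

$$R_j^\pm=R_j^c+(m+1)\Big(\frac{R_j^c}{n}\pm\lambda\Big),\qquad j\in[n],$$

*is an envelope of level $\delta$.*

The proof, in Appendix A.4, is a union bound over at most $2\min(n,m)$ events. It is not needed for Theorem 3.3.

## 5 Conclusion

The coverage theorem for full ranking follows from the place of a missed item in one uniformly random list. With one martingale estimate added, the FCP bound and the explicit envelope also have elementary proofs. We have not treated the Monte Carlo envelopes of FHB, although Theorem 3.3 applies to any envelope whose level has been established. Our union bound also has a larger prefactor, in order of magnitude, than the uniform inequality of Gazin et al. (2024), which we do not claim to reprove.

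# Appendix

## A Proofs

### A.1 Proof of Theorem 3.3

List the $N$ items by increasing true score $T_j=s(X_j,R_j,B)$, breaking ties by the ranks $R_j$, which are distinct. Relabelling the items leaves $B$ unchanged, so it relabels the list in the same way. By Assumption 3.2, all $N!$ lists are therefore equally likely.

Suppose that $E$ holds and item $n+i$ is missed, which forces $k\le n$. The $k$ calibration items $j$ with the smallest proxy scores satisfy

$$T_j\le S_j\le S_{(k)}<T_{n+i}, \tag{3}$$

so they all precede item $n+i$ in the list. The place of item $n+i$ among the items $1,\dots,n,n+i$ is uniform on $[n+1]$, and exceeds $k$ with probability $1-k/(n+1)$. Hence

$$\mathbb P(n+i\text{ is missed})\le\mathbb P(E^c)+1-\frac{k}{n+1}\le\delta+1-\frac k{n+1}.\qquad\blacksquare$$

The rest of this appendix concerns only the two propositions.

### A.2 A deviation bound for a random list

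For a uniformly random list of the $N$ items and $k\in[n]$, let $L_k$ be the number of test items ahead of the $k$-th calibration item in the list. Set

$$\Delta_k=\frac{L_k}{m}-\frac{k}{n+1}.$$

**Lemma A.1.** *For $\varepsilon>0$, both $\mathbb P(\Delta_k>\varepsilon)$ and $\mathbb P(\Delta_k<-\varepsilon)$ are at most $e^{-2\tau\varepsilon^2}$.*

*Proof.* Reveal the order of the calibration items, and then insert items $n+1,\dots,N$ one at a time. Let $P_t$ be the place of the $k$-th calibration item after $t$ insertions, so that $P_0=k$ and $P_m=k+L_k$. Put $M_t=P_t/(n+t+1)$.

Given the past, item $n+t$ falls uniformly into one of $n+t$ slots, of which $P_{t-1}$ are ahead of that calibration item. Thus $\xi_t=P_t-P_{t-1}$ is conditionally Bernoulli with mean $M_{t-1}$, and

$$M_t-M_{t-1}=\frac{\xi_t-M_{t-1}}{n+t+1},\qquad M_m-M_0=\frac{m\,\Delta_k}{N+1}.$$

A Bernoulli variable $\xi$ with mean $p$ satisfies $\log\mathbb E e^{\theta(\xi-p)}\le\theta^2/8$ for all real $\theta$. Indeed, the left side and its derivative vanish at $0$, and its second derivative is a Bernoulli variance, hence at most $1/4$. Moreover,

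$$\sum_{t=1}^m\frac1{(n+t+1)^2}\le\sum_{t=1}^m\Big(\frac1{n+t}-\frac1{n+t+1}\Big)=\frac{m}{(n+1)(N+1)}=:v.$$

Successive conditioning gives $\mathbb E e^{\theta(M_m-M_0)}\le e^{\theta^2v/8}$. Let $z=m\varepsilon/(N+1)$. Markov's inequality with $\theta=\pm4z/v$ bounds each of the two probabilities by

$$e^{-2z^2/v}=\exp\Big(-\frac{2m(n+1)}{N+1}\,\varepsilon^2\Big)\le e^{-2\tau\varepsilon^2}.\qquad\blacksquare$$

### A.3 Proof of Proposition 3.5

If $k=n+1$, no item is missed. Otherwise, use the list of Section A.1. On $E$, (3) shows that none of the $L_k$ test items ahead of the $k$-th calibration item is missed. The FCP is then at most $1-L_k/m\le\alpha-\Delta_k$. By Lemma A.1, $-\Delta_k\le\sqrt{\log(1/\beta)/(2\tau)}$ with probability at least $1-\beta$. A union bound with $E^c$ concludes. $\blacksquare$

### A.4 Proof of Proposition 4.1

Now list the items by increasing $Y_j$. This list is uniform by Assumption 3.1. The calibration item with $R_j^c=k$ has $R_j=k+L_k$. So the envelope holds exactly when $|L_k/(m+1)-k/n|\le\lambda$ for all $k\in[n]$.

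Let $\nu=\min(n,m)$, and note that $\rho=\tau/\nu\in[1/2,1]$. We first show that, for $\varepsilon>0$,

$$\mathbb P(\exists k:\Delta_k>\varepsilon)\le\nu e^{-2\tau\varepsilon^2},\qquad \mathbb P(\exists k:\Delta_k<-\varepsilon)\le\nu e^{-2\tau\varepsilon^2}. \tag{4}$$

Each nonempty event $\{\Delta_k>\varepsilon\}$ has the form $\{L_k\ge a_k\}$ with a deterministic $a_k\in[m]$. Since $L_k$ is nondecreasing in $k$, events with the same value of $a_k$ are nested. Keeping the largest one for each value leaves at most $\nu$ events with the same union, and Lemma A.1 applies to each. The second bound follows in the same way from events $\{L_k\le b_k\}$ with $b_k\in\{0,\dots,m-1\}$.

It remains to match the normalization of FHB. Fix $k$ and put $u=k/n$ and $w=L_k/(m+1)$, both in $[0,1]$. Since $\Delta_k=w-u+w/m+u/(n+1)$, we have

$$w-u\le\Delta_k\le w-u+\frac{u+w}{\nu}.$$

If $w-u>\lambda$, then $\Delta_k>\lambda$. If $u-w>\lambda$, then $u+w=(u^2-w^2)/(u-w)<1/\lambda$, and so $\Delta_k<-\lambda'$, where $\lambda'=\lambda-1/(\nu\lambda)$.

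We have $\lambda'>0$ because $\nu\lambda^2\ge\tau\lambda^2>\log(4\sqrt\pi)>1$. Also, $\lambda'^2\ge\lambda^2-2/\nu$. By (4) and the identity $e^{-2\tau\lambda^2}=\delta^2/(32\pi\tau)$, the envelope fails with probability at most

$$\nu e^{-2\tau\lambda^2}\big(1+e^{4\rho}\big)=\frac{\delta^2}{32\pi}\cdot\frac{1+e^{4\rho}}{\rho}\le\frac{2+e^4}{32\pi}\,\delta^2<\delta.$$

The first inequality uses that $1/\rho\le2$ and that $e^{4\rho}/\rho$ increases on $[1/2,1]$. $\blacksquare$

## B Scope of the theorem

**Example B.1 (Assumption 3.2 is needed).** Take independent uniform $Y_j$, features $X_j=\mathbf 1\{j>n\}$, the score $s(x,r,B)=x$, and the envelope $R_j^-=1$, $R_j^+=N$ of level $0$. Assumption 3.1 holds. For $k\le n$ we have $S_{(k)}=0$, so every test item receives the empty set.

**Example B.2 (the theorem contains split CP).** Let $V_1,\dots,V_{n+1}$ be exchangeable. Take $m=1$, $X_j=V_j$, and independent uniform $Y_j$ that are also independent of the $V_j$. With the score and envelope of Example B.1, both assumptions hold and $S_j=V_j$. Theorem 3.3 is then exactly (2).

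**Example B.3 (the bound is attained).** Take $m=1$, let $(Y_j)$ be a uniform permutation of $[n+1]$, and set $X_j=Y_j=R_j$. Use the residual score $|r-1|$, and fix integers $0\le d<k\le n$.

The calibration features determine $R_{n+1}$, which is the missing value. For all $j\in[n]$, set $R_j^\pm=1$ if $2\le R_{n+1}\le d+1$, and $R_j^\pm=X_j$ otherwise. This is an envelope of level $\delta=d/(n+1)$.

In the first case, the prediction set is $\{1\}$ and the test item is missed. In the second, the test item is covered exactly when $R_{n+1}\le k$. The coverage is therefore $(k-d)/(n+1)=k/(n+1)-\delta$.

For $n=k=9$ and $d=1$, corresponding to $\alpha=0.2$ and $\delta=0.1$, the coverage is $0.8$. The product bound $(1-\alpha+\delta)(1-\delta)$, which appears in the restatement by Liao et al. (2026), equals $0.81$ here. It therefore cannot replace $1-\alpha$ for general envelopes.
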